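# A Cube-Root Limit on Momentum in Accelerated Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Preference Optimization (APO) adds Nesterov momentum $\alpha$ to iterative Direct Preference Optimization (DPO) with KL parameter $\beta$. Apart from coverage coefficients, its known guarantee depends on these parameters only through $\beta(1-\alpha)$. This suggests that momentum can be exchanged for a smaller $\beta$. We determine when the exchange is valid if every round uses $N$ sampled comparisons. For regular log-linear policies, the deciding quantity is $M=N\beta^2(1-\alpha)^3$. When $M$ exceeds a logarithmic threshold, every iterate has sub-optimality $\tilde O\big(\beta(1-\alpha)/t+\beta/t^2+1/(N\beta(1-\alpha))\big)$, with no coverage coefficient. The last iterate then approaches an explicit Gibbs law, the same as for DPO with parameter $\beta(1-\alpha)$. For $\alpha$ near one, the threshold is tight on every regular instance with a unique optimum: APO stays aligned for $e^{\Theta(M)}/(1-\alpha)$ rounds, while the rescaled DPO stays aligned for $e^{\Omega(M/(1-\alpha))}$ rounds. At fixed $\beta$, momentum therefore breaks down at $1-\alpha\asymp N^{-1/3}$.

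## 1 Introduction

Direct Preference Optimization (Rafailov et al., 2023) aligns a language model by fitting it to pairwise comparisons. In its iterative form, the current model generates the next batch and also serves as the next reference policy. He, Yuan and Gu (2024) interpreted this iteration as a proximal point method and added an extrapolation step with parameter $\alpha$. For $T$ rounds of $N$ comparisons, they bound the sub-optimality of the resulting algorithm, APO, by

$$
\tilde O\Big(\frac{\beta(1-\alpha)}{T}\Big)+\tilde O\Bigg(\sqrt{\frac{T\sum_t\kappa_t}{N\beta^2(1-\alpha)^2}}\Bigg).\tag{1.1}
$$

Here the $\kappa_t$ are coverage coefficients that depend on the run itself.

Except through $\kappa_t$, this bound does not distinguish APO from iterative DPO with parameter $\beta(1-\alpha)$, which we call *rescaled DPO*. It also suggests that noise limits momentum through $N\beta^2(1-\alpha)^2$. We therefore ask:

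> *How much momentum can preference optimization tolerate at a given batch size?*

We answer this question for log-linear policies with regular features. The answer is governed by $M=N\beta^2(1-\alpha)^3$. Our contributions are as follows.

- **Stability.** If $M$ exceeds a constant times $\log\big((3+(1-\alpha)T)/\delta\big)$, then with probability $1-\delta$ the statistical error of every iterate is $\tilde O\big(1/(N\beta(1-\alpha))\big)$. It grows only logarithmically in $T$ and involves no coverage coefficient.
- **A matching lower bound.** For $\alpha$ near one, sampling noise can reverse the alignment. With probability $e^{-O(M)}$, APO outputs nearly the *worst* policy. If the optimum is unique, failures keep recurring, at a rate that matches the stability condition, including its logarithm. Rescaled DPO fails exponentially less often.
- **The exact law in the stable regime.** The mean feature of the last iterate is asymptotically distributed with density proportional to $\exp\big(N\beta(1-\alpha)\cdot\text{reward}\big)$. APO and rescaled DPO thus have the same limit law, and the order of our statistical error is attained.

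To our knowledge, this is the first sharp characterization of the momentum that iterative preference optimization can tolerate. Appendix A discusses earlier work.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\sigma(z)=1/(1+e^{-z})$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on the parameters $(d,L,\nu)$ of Assumption 4.1. The values of $c$ and $C$ may change between lines.

## 2 Preliminaries

Prompts $x$ are drawn from a distribution $\rho$ on a finite set, and responses $y$ lie in a measurable space. Let $\phi(x,y)\in\mathbb R^d$ be a bounded feature map. We consider the policies

$$
\pi_\theta(dy|x)\propto\pi_{\rm ref}(dy|x)\,e^{\theta\cdot\phi(x,y)},\qquad\theta\in\mathbb R^d .
$$

Preferences follow the Bradley–Terry model $\mathbb P(y\succ y'|x)=\sigma\big(r^*(x,y)-r^*(x,y')\big)$, where $r^*=w\cdot\phi$ and $|r^*|\le1$. Define

$$
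\psi(\theta)=\mathbb E_{x\sim\rho}\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{\theta\cdot\phi(x,y)},\qquad \mu=\nabla\psi,\qquad F=\nabla^2\psi .
$$

Thus $\mu(\theta)$ is the mean feature of $\pi_\theta$, and $F(\theta)$ is its within-prompt feature covariance. We assume $F\succ0$, which amounts to removing redundant features. We write $\|v\|_\theta=(v^\top F(\theta)v)^{1/2}$ and denote the dual norm by $\|\cdot\|_\theta^*$.

Let $K$ be the closure of $\mu(\mathbb R^d)$. By Legendre duality, $K$ is a compact convex set and $\mu$ is a diffeomorphism onto its interior. The expected reward of $\pi_\theta$ is $w\cdot\mu(\theta)$, and its sub-optimality is

$$
\mathrm{Gap}(\theta)=\max_{m\in K}w\cdot m-w\cdot\mu(\theta).
$$

## 3 Accelerated Preference Optimization with Finite Batches

Fix $\beta\in(0,1]$ and $\alpha\in[0,1)$, and start from $\theta_0=\hat\theta_0=0$. Round $t$ draws $N$ independent prompts. For each prompt it draws two independent responses from $\pi_{\theta_t}$ and obtains a label $y^+\succ y^-$. Let

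$$
\hat w_t=\arg\min_{v\in\mathbb R^d}\ -\frac1N\sum_{i=1}^N\log\sigma\Big(v\cdot\big(\phi(x_i,y_i^+)-\phi(x_i,y_i^-)\big)\Big),
$$

with $\hat w_t=0$ if there is no unique minimizer. For log-linear policies, the DPO step and the extrapolation step of He et al. (2024) are exactly

$$
\hat\theta_{t+1}=\theta_t+\hat w_t/\beta,\qquad\theta_{t+1}=\hat\theta_{t+1}+\alpha(\hat\theta_{t+1}-\hat\theta_t).\tag{3.1}
$$

The output after $t$ rounds is $\hat\theta_t$. We use the abbreviations

$$
\gamma=1-\alpha,\qquad b=\beta\gamma,\qquad\lambda=Nb,\qquad h=\frac1{Nb^2},\qquad M=N\beta^2\gamma^3=\frac\gamma h .
$$

They satisfy $1/N\le h\le1/M$ and $\lambda\ge M$.

Define the velocity $p_t=(\hat\theta_t-\hat\theta_{t-1})/\gamma$, with $p_0=0$, and the usual look-ahead point $\zeta_t=\hat\theta_t+\alpha p_t$. Then (3.1) becomes

$$
\zeta_{t+1}=\zeta_t+\hat w_t/b,\qquad p_{t+1}=\alpha p_t+\hat w_t/b,\qquad\theta_t=\zeta_t-\alpha^2p_t.\tag{3.2}
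$$

So $\zeta_t$ performs rescaled DPO, except that its data come from a policy displaced by the velocity.

This gives a heuristic for the exponent three. Each increment $\hat w_t/b$ has noise of local norm about $\sqrt h$. The velocity remembers $1/\gamma$ increments, so its noise has norm $\sqrt{h/\gamma}=M^{-1/2}$. On the other hand, $\|\theta\|_\theta$ stays bounded however concentrated the policy becomes. When $M$ is of order one, the velocity can therefore carry the parameter through the origin.

## 4 Theoretical Analysis

All our results use the following assumption.

**Assumption 4.1 (Regular features).** There are $L,\nu\ge1$ such that, for every $\theta$:

(a) for every $v$ with $\|v\|_\theta=1$,
$$\mathbb E_{x\sim\rho,\,y\sim\pi_\theta}\exp\Big(\big|v\cdot(\phi(x,y)-\mathbb E_{\pi_\theta}[\phi|x])\big|/L\Big)\le2;$$

(b) $\|\theta\|_\theta^2\le\nu$.

**Example 4.2.** Suppose that for each prompt the reference law of $\phi$ has a density on a convex body, with ratio of supremum to infimum at most $\Lambda$. Each exponential tilt is then within a factor $\Lambda$ of the corresponding tilt of the uniform law, which is log-concave.

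Linear functionals of a log-concave vector are sub-exponential on the scale of their standard deviation. This gives (a), with $L$ depending only on $\Lambda$ and $\min_x\rho(x)$. Tilts of a uniform law satisfy $\mathrm{Var}(\theta\cdot\phi)\le d$ (Chewi, 2021), which gives (b) with $\nu=\Lambda d$. For $w\ne0$, the optimal policy in this example has no density with respect to $\pi_{\rm ref}$.

Our first theorem shows that APO is stable when $M$ is large.

**Theorem 4.3 (Stability).** Let $\delta\in(0,1)$ and $\ell=\log\big((3+\gamma T)/\delta\big)$. If $M\ge C_0\ell$, then with probability at least $1-\delta$, simultaneously for all $1\le t\le T$,

$$
\mathrm{Gap}(\hat\theta_t)\le8\nu\beta\Big(\frac{1-\alpha}t+\frac1{t^2}\Big)+\frac{C\ell}{N\beta(1-\alpha)} .
$$

**Remark 4.4.** Even if every $\kappa_t$ is of constant order, the statistical term in (1.1) is of order $T/(b\sqrt N)$. In our setting it is $\ell/(bN)$, without an exploration bonus or a projection.

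The next theorem shows that the condition on $M$ is necessary. To cover arbitrarily large momentum, put

$$\bar\gamma=\max\{\gamma,(N\beta^2)^{-1/3}\},\qquad \bar M=N\beta^2\bar\gamma^3=\max\{M,1\}.$$

**Theorem 4.5 (Reversal).** Fix any instance satisfying Assumption 4.1. The constants below may depend on the instance.

(i) For each $\epsilon>0$ there is $C_\epsilon$ with the following property. If $\gamma\le1/C_\epsilon$ and $M\ge C_\epsilon$, then at $T=\lfloor3/(2\gamma)\rfloor$,

$$
\mathbb P\Big(w\cdot\mu(\hat\theta_T)\le\min_{m\in K}w\cdot m+\epsilon\Big)\ge\tfrac14e^{-400\nu M}.
$$

(ii) Suppose $w\cdot m$ has a unique maximizer on $K$. There are $\Delta,c,C>0$ such that, if $\bar\gamma\le c$, then for every $k$ and every history of the first $k$ rounds,

$$
\mathbb P\Big(\mathrm{Gap}(\hat\theta_t)\ge\Delta\text{ for some }k\le t\le k+2/\bar\gamma\ \Big|\ \text{history}\Big)\ge e^{-C\bar M}.
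$$

**Corollary 4.6 (Lifetime).** In the setting of Theorem 4.5(ii), let $T_{\rm fail}$ be the first $t\ge1/\gamma$ with $\mathrm{Gap}(\hat\theta_t)\ge\Delta$. The following hold for $\gamma\le c$, with constants depending on the instance.

- If $M\ge C$, APO satisfies $e^{cM}\le\gamma T_{\rm fail}\le e^{CM}$ with probability at least $1-2e^{-cM}$.
- If $M/\gamma\ge C$, rescaled DPO satisfies $T_{\rm fail}\ge e^{cM/\gamma}$ with probability at least $1-e^{-cM/\gamma}$.

**Remark 4.7.** Take $\beta=1$ and $1-\alpha=N^{-2/5}$. With high probability, rescaled DPO keeps its gap at $O(N^{-2/5})$ for $\exp(cN^{1/5})$ rounds. In every window of $2N^{1/3}$ rounds, APO has a constant probability of reaching a constant gap.

Finally, we identify the distribution of the output in the stable regime.

**Theorem 4.8 (Limit law).** Fix an instance, and let $(N,\alpha,\beta,T)$ vary with $T\ge3$ so that

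$$
M/\log T\to\infty,\qquad T/(Nb^2\log T)\to\infty .
$$

Let $m_\lambda$ have Lebesgue density proportional to $e^{\lambda w\cdot m}$ on $K$. Then the bounded-Lipschitz distance between the laws of

$$F(\lambda w)^{-1/2}\mu(\hat\theta_T)\qquad\text{and}\qquad F(\lambda w)^{-1/2}m_\lambda$$

tends to zero. In particular, if $K$ is a polytope whose optimal face $K^*$ has codimension $k\ge1$, then

$$
N\beta(1-\alpha)\,\mathrm{Gap}(\hat\theta_T)\Rightarrow\mathrm{Gamma}(k,1),\qquad\mu(\hat\theta_T)\Rightarrow\mathrm{Uniform}(K^*).
$$

**Remark 4.9.** The Gibbs law depends on $(\alpha,\beta)$ only through $\beta(1-\alpha)$, so it is shared by APO and rescaled DPO. It depends on the reference policy only through $K$. In particular, the reference density has no influence on how ties are eventually broken.

## 5 Conclusions and Future Work

Momentum in iterative DPO acts as a rescaling of $\beta$ when $N\beta^2(1-\alpha)^3$ exceeds the logarithm of the horizon by a large factor. Beyond that range, it causes losses of alignment at batch sizes where rescaled DPO is still stable. Time-varying momentum and general preference models are natural next cases.

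**Limitation.** We assume a realizable log-linear model and exact minimization of each empirical loss. Assumption 4.1(a) describes a response space so rich that tilting never isolates a single response, and it excludes finite response sets. Our assumptions are therefore not comparable with those of He et al. (2024), who treat a general finite policy class. We do not track how the constants depend on $d$, and we report no experiments.

## A Related Work

### A.1 Iterative Preference Optimization

Finite-sample analyses with a moving reference policy, including Rosset et al. (2024), Gao et al. (2024) and He et al. (2024), rely on coverage coefficients along the trajectory. Kim et al. (2026) show that coverage improves during on-policy DPO with log-linear policies. Their reference policy and regularized target are fixed, and they use no momentum. Chen et al. (2026) study the dynamics created by updating the sampler and the reference, including cycling under cyclic preferences.

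### A.2 Momentum under Sampling Noise

R. Wang et al. (2024) show that momentum SGD behaves like rescaled SGD at small learning rates. Andreyev et al. (2026) obtain a similar reduction for linearized mean-square stability in the noise-dominated regime. Cowsik et al. (2022) find a two-thirds power law between $1-\alpha$ and the learning rate for the fastest drift along a manifold of minima.

The closest work in post-training is K. Wang et al. (2026). They analyze sampled natural policy gradient with momentum for a fixed KL-regularized tabular objective, near a bounded deterministic trajectory. In APO the policy keeps concentrating and the noise grows with the parameter, which is the source of our threshold.

Several of our tools come from other areas. Lemma B.1 adapts standard facts about self-concordant barriers (Nesterov and Nemirovskii, 1994) and the entropic barrier (Bubeck and Eldan, 2015). The diffusion behind Theorem 4.8 is a mirror Langevin diffusion (Zhang et al., 2020), whose invariant law is known. Our contribution there is to show that APO reaches this law. The reversal mechanism was suggested by the crossing of inertial particles in random flows (Wilkinson and Mehlig, 2003), which obeys a similar second-order equation with multiplicative noise.

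## B Proof of Main Results

Put $u=\lambda w$, so that $w/b=hu$. Define the functions

$$
G(\theta)=\lambda\,\mathrm{Gap}(\theta),\qquad D(\theta)=\psi(\theta)-\psi(u)-\mu(u)\cdot(\theta-u),\qquad g(\theta)=\frac{\|\nabla D(\theta)\|_\theta^*}{1+D(\theta)} .
$$

We use three lemmas, which are proved in Appendix C.

**Lemma B.1 (Geometry).** There is a constant $r_0\in(0,1]$ for which the following hold.

(a) For $k\ge2$, $|\nabla^k\psi(\theta)[v_1,\dots,v_k]|\le C_k\prod_i\|v_i\|_\theta$. If $\|v\|_\theta\le r_0$, then $F(\theta+v)$ lies between $\big(1\pm\|v\|_\theta/(2r_0)\big)F(\theta)$.

(b) $\|w\|_\theta\le(2/r_0)\mathrm{Gap}(\theta)$ and $g\le1/r_0$. If $\|v\|_\theta\le r_0$, then $\mathrm{Gap}(\theta+v)\le4\,\mathrm{Gap}(\theta)$ and $1+D(\theta+v)\le3(1+D(\theta))$.

(c) $\theta\cdot(m-\mu(\theta))\le\nu$ for all $m\in K$. In particular, $\mathrm{Gap}(aw)\le\nu/a$ for $a>0$.

(d) For $0\le a\le a'$ with $a'>0$, we have $(a/a')^CF(aw)\preceq F(a'w)\preceq CF(aw)$.

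(e) $u\cdot\nabla D=G(u)-G\le\nu-G$, and $\sqrt\nu\,g+(1+G)/(1+D)\ge1$.

(f) On $\{D\le R\}$, we have $\|\theta-u\|_u\le C_R$ and $C_R^{-1}F(u)\preceq F(\theta)\preceq C_RF(u)$.

(g) $|v|\le C'(1+|\theta|)\|v\|_\theta$, where $C'$ depends on the instance.

**Lemma B.2 (One DPO step).** Let $b\in(0,1]$ be arbitrary, with $h=1/(Nb^2)\le c$. Draw a batch from $\pi_\theta$ and label it using a reward parameter $w'$ with $s:=\|w'\|_\theta\le2$. There is a function $\xi$ of the batch such that

$$
\|\xi\|_\theta\le r_0/4,\qquad\mathbb P(\hat w\ne w'+b\xi)\le Ce^{-c/h},
$$

$$
\mathbb Ee^{c\|\xi\|_\theta^2/h}\le2,\qquad\|\mathbb E\xi\|_\theta\le Ch(bs+\sqrt h).
$$

Moreover, $\mathbb E\xi\xi^\top$ lies between $2h\big(1\pm C(s+\sqrt h)\big)F(\theta)^{-1}$.

The *modified process* is (3.2) with $\hat w_t/b$ replaced by $hu+\xi_t$. It agrees with APO for $T$ rounds, except with probability $CTe^{-c/h}$. Call round $t$ *$\varepsilon$-good* if

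$$
\|p_t\|_{\zeta_t}\le\varepsilon,\qquad G(\zeta_t)\le\varepsilon M,\qquad M^{-1/2}\le\varepsilon .
$$

Write $\mathbb E_t$ for expectation conditional on the earlier rounds.

**Lemma B.3 (Drift).** There are constants $q,\kappa,\varepsilon_0>0$ with the following property. Let $W=(1+D)^qe^{q\kappa G}$. In an $\varepsilon$-good round of the modified process with $\varepsilon\le\varepsilon_0$,

$$
\mathbb E_tW(\zeta_{t+1})\le(1-ch)W(\zeta_t)+Ch.
$$

In addition, $\|\mathbb E_t\xi_t\|_{\zeta_t}\le C\varepsilon h$, and $\mathbb E_t\xi_t\xi_t^\top$ lies between $2h(1\pm C\varepsilon)F(\zeta_t)^{-1}$.

We also use the maximal inequality for sub-Gaussian martingales. Suppose adapted vectors $\xi_i$ satisfy $\mathbb E_ie^{c\|\xi_i\|^2/h}\le2$ and $\|\mathbb E_i\xi_i\|\le Ch$ in one fixed Euclidean norm. For deterministic weights $\omega_i\in[0,1]$ with $\sum_i\omega_i\le n$,

$$
\mathbb P\Big(\max_j\Big\|\sum_{i<j}\omega_i\xi_i\Big\|>z+Cnh\Big)\le Ce^{-cz^2/(nh)}.\tag{B.1}
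$$

### B.1 Proof of Theorem 4.3

Let $\eta=\sqrt{\ell/M}$. We choose $C_0$ last, so $\eta$ may be taken small relative to every other constant. Since

$$CTe^{-cM/\gamma}\le C\gamma Te^{-cM/2}\le\delta/5,$$

it suffices to study the modified process. For a small constant $c_0$, put $t_0=\lceil c_0/(h\ell)\rceil$ and $\tau_0=ht_0\in[c_0/\ell,2c_0/\ell]$.

**Step 1: the first $t_0$ rounds.** Unrolling (3.2) gives

$$
\begin{aligned}
\hat\theta_t&=\hat a_tw+\sum_{i<t}(1-\alpha^{t-i})\xi_i,&\hat a_t&=\frac1b\sum_{j=1}^t(1-\alpha^j),\\
\theta_t&=a_tw+\sum_{i<t}(1-\alpha^{t+1-i})\xi_i,&a_t&=\frac1b\sum_{j=2}^{t+1}(1-\alpha^j),\\
\zeta_t&=\frac tbw+\sum_{i<t}\xi_i .
\end{aligned}\tag{B.2}
$$

These coefficients satisfy $a_{t-1}\le\hat a_t\le a_t\le t/b$ and $\hat a_{2t}\le4\hat a_t$.

Let $t'$ be the first $t$ with $\|\theta_t-a_tw\|_{a_tw}>r_0$, and let $\Sigma_j=\sum_{i<j\wedge t'}\xi_i$. For $i<n\wedge t'$, Lemma B.1(a,d) gives $\|\cdot\|_{\hat a_nw}\le C\|\cdot\|_{\theta_i}$. We can therefore apply (B.1) in the norm at $\hat a_nw$, for every power of two $n\le2t_0$. By Lemma B.1(d), the norms at $\hat a_jw$ and $\hat a_nw$ are comparable for $n/2<j\le n$. Thus

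$$
\max_{j\le t_0}\|\Sigma_j\|_{\hat a_jw}\le C(z+\tau_0),
$$

except with probability $\sum_nCe^{-cz^2/(nh)}$. For a fixed $z$ and sufficiently small $c_0$, this probability is at most $Ce^{-cz^2\ell/c_0}\le\delta/5$.

The noise weights in (B.2) lie in $[0,1]$ and are nonincreasing in $i$. Hence, for $t\le t'\wedge t_0$, each noise sum lies in the convex hull of $0,\Sigma_1,\dots,\Sigma_t$. By Lemma B.1(d), its norm at the corresponding deterministic point is at most $C(z+\tau_0)$. Choose $z$, and then $c_0$, so that this is at most $r_0$. It follows that $t'>t_0$.

For $1\le t\le t_0$, Lemma B.1(b,c) now yields

$$
\mathrm{Gap}(\hat\theta_t)\le4\nu/\hat a_t\le8\nu\beta(\gamma/t+1/t^2),\tag{B.3}
$$

where the last inequality uses $1-\alpha^j\ge j\gamma/(1+t\gamma)$ for $j\le t$. If $T\le t_0$, the proof is complete.

Otherwise, we bound the state at time $t_0$. The point $\zeta_{t_0}$ is within local distance $r_0$ of $\tau_0u$. Lemma B.1(c,e) gives $G(\tau_0u)\le\nu/\tau_0$ and

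$$
D(\tau_0u)=\int_{\tau_0}^1\big(G(\tau u)-G(u)\big)d\tau\le\nu\log(1/\tau_0).
$$

Next, $p_{t_0}=\sum_{i<t_0}\alpha^{t_0-1-i}(hu+\xi_i)$. Its deterministic part has norm at most

$$\|u\|_{\tau_0u}/M\le\sqrt\nu/(M\tau_0)\le\eta.$$

Apply (B.1) to the noise stopped at $t'$, with $n=1/\gamma$. The noise part has norm at most $C\eta$, except with probability $\delta/5$. Therefore, on an event $\mathcal A$ of probability at least $1-2\delta/5$, we have (B.3) and

$$
W(\zeta_{t_0})\le e^{C\ell},\qquad\|p_{t_0}\|_{\zeta_{t_0}}\le A\eta .\tag{B.4}
$$

The constant $A\ge1$ will also be taken large enough for Step 3.

**Step 2: the gap remains small.** Let $t_\star$ be the first $t\ge t_0$ at which $G(\zeta_t)>B\ell$ or $\|p_t\|_{\zeta_t}>10A\eta$. If $B\eta\le1$, every round in $[t_0,t_\star)$ is $10A\eta$-good. Lemma B.3 and (B.4) imply

$$
\mathbb E\big[W(\zeta_{T\wedge t_\star});\mathcal A\big]\le e^{C\ell}+ChT\le e^{C'\ell}.
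$$

Since $W\ge e^{q\kappa G}$, Markov's inequality gives, for a large constant $B$,

$$
\mathbb P\big(\mathcal A,\ t_\star\le T,\ G(\zeta_{t_\star})>B\ell\big)\le\delta/5 .
$$

**Step 3: the velocity remains small.** Split the rounds from $t_0$ to $T$ into at most $1+\gamma T$ blocks of length $n=\lceil1/\gamma\rceil$. Then $nh\le2/M$.

Consider a block starting at $k<t_\star$. Stop at $t_\star$, or when $\|\zeta_j-\zeta_k\|_{\zeta_k}$ first exceeds $r_0$. Before this time, $\|\cdot\|_{\zeta_k}\le2\|\cdot\|_{\theta_i}$. The accumulated drift is at most

$$nh\|u\|_{\zeta_k}\le CB\eta^2\le C\eta.$$

By (B.1), the accumulated noise is at most $C\eta$, except with probability $\delta/(5(1+\gamma T))$. These constants depend on neither $A$ nor $B$.

For large $A$, and with $A\eta<r_0$, we conclude that outside an event of probability $\delta/5$, every such block satisfies

$$
\|\zeta_j-\zeta_k\|_{\zeta_k}\le A\eta\qquad\text{for }k\le j\le(k+n)\wedge t_\star .
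$$

For $j>k$, summation by parts shows that

$$p_j-\alpha^{j-k}p_k=\sum_{i=k}^{j-1}\alpha^{j-1-i}(\zeta_{i+1}-\zeta_i)$$

is a convex combination of the vectors $\zeta_j-\zeta_i$. Lemma B.1(a) then gives

$$
\|p_j\|_{\zeta_j}\le\tfrac54\big(\alpha^{j-k}\|p_k\|_{\zeta_k}+2A\eta\big).
$$

Since $\alpha^n\le1/e$, induction bounds the velocity by $6A\eta$ at block boundaries and by $10A\eta$ inside blocks. These bounds hold up to and including $t_\star\wedge T$.

Outside the five exceptional events, we thus have $t_\star>T$. For $t_0\le t\le T$, Lemma B.1(b) gives $\mathrm{Gap}(\hat\theta_t)\le4\,\mathrm{Gap}(\zeta_t)\le4B\ell/\lambda$. Together with (B.3), this proves the theorem. ∎

### B.2 Proof of Theorem 4.5

Constants in this subsection may depend on the instance. We compare the true annotator with one who slightly dislikes whatever the policy has learned. That annotator turns APO into an oscillator, but changes the law of the data by only $O(\bar M)$ in KL divergence.

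**Step 1: change of measure.** Put $X_t=\beta\bar\gamma^2\hat\theta_t$ and $Y_t=\beta\bar\gamma\gamma p_t$, and let $Z_t=(X_t,Y_t)$. Then

$$
Y_{t+1}=\alpha Y_t+\bar\gamma\hat w_t,\qquad X_{t+1}=X_t+\bar\gamma Y_{t+1},\qquad\beta\bar\gamma^2\theta_t=X_t+\alpha\bar\gamma Y_t.\tag{B.5}
$$

Condition on the first $k$ rounds. Let $\chi=\gamma/\bar\gamma\in(0,1]$. Fix a constant $\omega\ge2\pi$ and a time $\tau_1\in\{0,1\}$, and define

$$\bar c=\omega^2+\chi^2/4,\qquad c(\tau)=\bar c\,\mathbf 1\{\tau\ge\tau_1\}.$$

Let $\mathbb Q$ be the law of the next $\lfloor2/\bar\gamma\rfloor$ rounds when round $t$ is labeled using the parameter

$$
w_t=w-c\big(\bar\gamma(t-k)\big)\,\beta\bar\gamma^2\theta_t .
$$

Bernoulli laws whose logits differ by $z$ have KL divergence at most $z^2/8$. For a pair sampled from $\pi_\theta$, we have $\mathbb E\big(v\cdot(\phi(x,y)-\phi(x,y'))\big)^2=2\|v\|_\theta^2$. By Assumption 4.1(b), each round with $c\neq0$ therefore contributes at most

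$$
\tfrac N4\bar c^2\beta^2\bar\gamma^4\nu=\tfrac14\nu\bar c^2\bar\gamma\bar M\tag{B.6}
$$

to $\mathrm{KL}(\mathbb Q\|\mathbb P)$. For any event $E$, data processing gives

$$
\mathbb P(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}\Big).\tag{B.7}
$$

**Step 2: the dynamics under $\mathbb Q$.** For small $\bar\gamma$ we have $\|w_t\|_{\theta_t}\le2$. Apply Lemma B.2 with $\beta\bar\gamma$ in place of $b$, so that its $h$ equals $\bar\gamma/\bar M$. Except with probability $O(e^{-c/\bar\gamma}/\bar\gamma)$, we may replace $\bar\gamma\hat w_t$ in (B.5) by $\bar\gamma w_t+\tilde\xi_t$, where $\tilde\xi_t=\beta\bar\gamma^2\xi_t$. Lemmas B.1(g) and B.2 give

$$
\mathbb E_t|\tilde\xi_t|^2\le C(1+|Z_t|)^2\bar\gamma/\bar M,\qquad|\mathbb E_t\tilde\xi_t|\le C(1+|Z_t|)\bar\gamma^{3/2}.
$$

The resulting recursion is affine in $Z_t$, with deterministic linear part $I+O(\bar\gamma)$. Consequently $\mathbb E_{\mathbb Q}(1+|Z_t|^2)$ grows by a factor of at most $1+C\bar\gamma$ per round. It stays below $CR^2$, where $R=1+|Z_k|$.

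Without noise, the recursion is a first-order scheme, with error $O(R\bar\gamma)$, for

$$
x''+\chi x'=w-c(\tau)x,\qquad(x,x')(0)=Z_k .
$$

The noise enters through bounded deterministic matrices. Its martingale part has second moment $O(R^2/\bar M)$, and its predictable part has $L^2$ norm $O(R\sqrt{\bar\gamma})$. Thus, for $\tau\le2$ and $t=k+\lfloor\tau/\bar\gamma\rfloor$,

$$
|\mathbb E_{\mathbb Q}X_t-x(\tau)|\le CR\sqrt{\bar\gamma},\qquad\mathbb E_{\mathbb Q}|X_t-x(\tau)|^2\le CR^2(\bar\gamma+1/\bar M).\tag{B.8}
$$

For $\tau\ge\tau_1$, the function $y=x-w/\bar c$ is a damped oscillator with frequency $\omega$. In particular,

$$
y\Big(\tau+\frac\pi{2\omega}\Big)=e^{-\chi\pi/(4\omega)}\frac{y'(\tau)+\chi y(\tau)/2}\omega,\qquad y\Big(\tau+\frac\pi\omega\Big)=-e^{-\chi\pi/(2\omega)}y(\tau).\tag{B.9}
$$

**Step 3: part (i).** Here $\bar\gamma=\gamma$ and $\chi=1$. Take $k=0$, $\tau_1=1$ and $\omega=2\pi$. Then $x(1)=w/e$, and (B.9) gives $x(3/2)=-aw$ with

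$$a=e^{-1/4}(1/e-1/\bar c)-1/\bar c>1/5.$$

Fix $\epsilon'>0$. For small $\gamma$ and large $M$, (B.8) shows that the event $E=\{|X_T+aw|\le\epsilon'\}$ has $\mathbb Q(E)\ge1/2$. On $E$, Lemma B.1(c) gives, for every $m\in K$,

$$
a\,w\cdot\big(\mu(\hat\theta_T)-m\big)\le\nu\beta\gamma^2+\epsilon'\operatorname{diam}K .
$$

The right side is at most $a\epsilon$ when $\epsilon'$ and $\gamma$ are small.

At most $1/(2\gamma)$ of the first $T$ rounds have $c\ne0$. By (B.6), their total KL divergence is at most $\nu\bar c^2M/8\le200\nu M$. Applying (B.7) to these $T$ rounds proves (i).

**Step 4: part (ii).** Let $m^*$ be the unique maximizer, so that $w\neq0$. Choose a ball of center $m_0$ and radius $3c_1$ inside $K$. Lemma B.1(c) gives

$$\theta\cdot(\mu(\theta)-m_0)\ge3c_1|\theta|-\nu.$$

As $\mathrm{Gap}(\theta)\to0$, compactness gives $\mu(\theta)\to m^*\in\partial K$, and hence $|\theta|\to\infty$. So there is $\Delta>0$ such that

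$$
\mathrm{Gap}(\theta)<\Delta\quad\Longrightarrow\quad f(\theta):=c_1|\theta|-\theta\cdot(m^*-m_0)\le0 .\tag{B.10}
$$

The function $f$ is convex, Lipschitz and positively homogeneous, and $f(v)+f(-v)=2c_1|v|$.

If $|Z_k|\ge|w|/20$, take $\tau_1=0$. Otherwise take $\tau_1=1$. In the latter case, solving the equation on $[0,1]$ gives $|x(1)|\ge|w|/e-2|Z_k|\ge|w|/4$. In both cases $|(x,x')(\tau_1)|\ge c_2R$, with $c_2$ independent of $\omega$.

For large $\omega$, the first identity in (B.9) supplies $\tau_2\in\{\tau_1,\tau_1+\pi/(2\omega)\}$ with $|y(\tau_2)|\ge c_3R/\omega$. By the second identity,

$$f(y(\tau))\ge c_1c_3R/(2\omega)\quad\text{for some }\tau\in\{\tau_2,\tau_2+\pi/\omega\}.$$

Since $|x-y|\le|w|/\omega^2$, we can fix $\omega$ so large that $f(x(\tau))\ge c_4R$ for a constant $c_4>0$. Note that $\tau\le2$.

For small $\bar\gamma$, Jensen's inequality and (B.8) give $\mathbb E_{\mathbb Q}f(X_t)\ge c_4R/2$. Also $\mathbb E_{\mathbb Q}f(X_t)^2\le CR^2$. By Cauchy–Schwarz, $\mathbb Q(f(X_t)>0)$ is bounded below by a positive constant. This remains true after subtracting the exceptional probability from Step 2. Now (B.6), (B.7) and (B.10) prove (ii). ∎

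### B.3 Proof of Corollary 4.6

Apply Theorem 4.3 with $\delta=e^{-cM}$ and $T=\lceil e^{cM}/\gamma\rceil$, for a small constant $c$. For $t\ge1/\gamma$, its bound is $O(\beta\gamma^2)<\Delta$. This gives the lower bound on $T_{\rm fail}$.

Applying Theorem 4.5(ii) to $j$ consecutive windows bounds the probability of surviving them all by $\exp(-je^{-CM})$. This gives the upper bound.

For rescaled DPO, apply Theorem 4.3 with $(\alpha,\beta)$ replaced by $(0,b)$. The quantity $M$ becomes $M/\gamma$. With $\delta=e^{-cM/\gamma}$ and $T=\lceil1/\delta\rceil$, the bound is $O(b)<\Delta$. ∎

### B.4 Proof of Theorem 4.8

Index the parameters by $n$. It suffices to prove the claim along a further subsequence of any given subsequence. Use the construction of Section B.1 with $\delta=1/T$. Then $\eta\to0$, $hT/\ell\to\infty$, and $\mathbb P(\mathcal A,\,t_\star>T)\to1$.

**Step 1: a limiting geometry.** Use the coordinates $x(\theta)=F(u)^{1/2}(\theta-u)$, and write $D_n$ for $D$ in these coordinates. On $\{D_n\le R\}$, Lemma B.1(a,b,f) bounds $|x|$, each derivative of $D_n$, and $(\nabla^2D_n)^{-1}$, uniformly in $n$.

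By Arzelà–Ascoli, $e^{-D_n}$ converges uniformly along a subsequence to a function $e^{-D_\infty}$. The set $\Omega=\{D_\infty<\infty\}$ is open and convex, and $D_n\to D_\infty$ smoothly on its compact subsets. The limit has positive definite Hessian and compact sublevel sets. Since $u_n:=F(u)^{1/2}u$ has norm at most $\sqrt\nu$, we may also assume $u_n\to u_\infty$.

**Step 2: the diffusions.** For $n\le\infty$, define

$$
\mathcal L_nf=u_n\cdot\nabla f+\operatorname{tr}\big[(\nabla^2D_n)^{-1}\nabla^2f\big].
$$

For $U=(1+D_n)^{1/2}$ and finite $n$, Lemma B.1(e) gives

$$
\mathcal L_nU\le\frac U2\Big(\frac{d+\nu-G}{1+D}-\frac{g^2}2\Big)\le-cU+C .
$$

The inequality $\mathcal L_nU\le-cU+C$ passes to $n=\infty$.

We apply the Foster–Lyapunov theorem (Meyn and Tweedie, 1993). For a smooth, locally elliptic diffusion on a connected open set, this inequality and compactness of the sublevel sets imply non-explosion and a unique invariant law $\Pi_n$, with $\int U\,d\Pi_n\le C/c$. They also imply convergence to $\Pi_n$ in total variation, uniformly over compact sets of starting points.

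For finite $n$, the generator in the mean coordinates $m=\mu(\theta)$ is

$$
\mathcal L_nf=e^{-u\cdot m}\operatorname{div}_m\big(e^{u\cdot m}F\nabla_mf\big),
$$

because $\nabla_\theta=F\nabla_m$. Hence $\int_K\mathcal L_nf\,e^{u\cdot m}dm=0$ for every smooth compactly supported $f$.

By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability law that annihilates the generator of a well-posed martingale problem is invariant. So $\Pi_n$ is the law of $m_\lambda$, written in the coordinates $x$. The bound on $\int U\,d\Pi_n$ shows that these laws are tight and that their limit points are supported in $\Omega$. Each limit point annihilates $\mathcal L_\infty$, so $\Pi_n\Rightarrow\Pi_\infty$.

**Step 3: the algorithm.** Iterating Lemma B.3 gives

$$
\mathbb E[W(\zeta_t);\mathcal A,\,t_\star\ge t]\le e^{C\ell-ch(t-t_0)}+C .
$$

Fix an integer $\tau$ and let $t_1=T-\lfloor\tau/h\rfloor$. At $t=t_1$, the exponential term tends to zero. Along a diagonal subsequence, $x(\zeta_{t_1})$ therefore converges for every $\tau$ to a law $P^{(\tau)}$ on $\Omega$. These laws satisfy $\int(1+D_\infty)^q\,dP^{(\tau)}\le C$ uniformly in $\tau$.

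Between $t_1$ and $t_\star$, Lemmas B.2 and B.3 show that the increments of $x(\zeta_t)$ have

- conditional mean $hu_\infty+o(h)$;
- conditional covariance $2h(\nabla^2D_\infty)^{-1}+o(h)$;
- conditional third absolute moment $O(h^{3/2})$.

These estimates are uniform on compact subsets of $\Omega$. They are the hypotheses of the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1), which we localize to compact sets using non-explosion. Thus $x(\zeta_T)$ converges to the time-$\tau$ law of the $\mathcal L_\infty$ diffusion started from $P^{(\tau)}$.

The laws $P^{(\tau)}$ are tight in $\Omega$, so letting $\tau\to\infty$ identifies the limit as $\Pi_\infty$. Since $\|p_T\|_{\zeta_T}\to0$ in probability, $x(\hat\theta_T)$ has the same limit. The first claim follows from the identity

$$F(u)^{-1/2}\big(\mu(\theta)-\mu(u)\big)=\nabla D_n(x(\theta)).$$

**Step 4: polytopes.** Both $m$ and $\lambda w\cdot m$ are uniformly Lipschitz functions of $F(u)^{-1/2}m$, because $F$ is bounded and $\|u\|_u\le\sqrt\nu$. It remains to examine $m_\lambda$ as $\lambda\to\infty$.

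Choose coordinates $(m_1,m_2)$ with $m_2\in\mathbb R^k$ and $K^*\subset\{m_2=0\}$. The gap is a linear form $l(m_2)$. Checking the vertices shows that $l(m_2)\ge c'|m_2|$ on $K$ for some $c'>0$.

After rescaling $m_2$ by $\lambda$, the indicator of $K$ converges almost everywhere to that of $K^*\times\mathcal C$, where $\mathcal C$ is a $k$-dimensional cone. Dominated convergence gives a limit density proportional to $e^{-l(m_2)}$ on this product. Its first coordinate is uniform. Since $\operatorname{vol}\{m_2\in\mathcal C:l(m_2)\le z\}\propto z^k$, the variable $l(m_2)$ has law $\mathrm{Gamma}(k,1)$. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

**(a)** The derivative $\nabla^k\psi(\theta)[v,\dots,v]$ is the average over prompts of the $k$-th cumulant of $v\cdot\phi$. Assumption 4.1(a) bounds it by $C_k\|v\|_\theta^k$, and polarization gives the multilinear bound. In particular,

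$$
\Big|\frac d{dt}\log\|v'\|^2_{\theta+tv}\Big|\le C_3\|v\|_{\theta+tv}.\tag{C.1}
$$

Taking $v'=v$ shows that $\|v\|_{\theta+tv}\le2\|v\|_\theta$ for $t\in[0,1]$ whenever $\|v\|_\theta\le1/C_3$. Integrating (C.1) then proves (a) with $r_0=\min\{1,1/(8C_3)\}$.

**(b)** If $\|v\|_\theta=r_0$, part (a) gives $v\cdot(\mu(\theta+v)-\mu(\theta))\ge r_0^2/2$. Comparing support functions,

$$
\{m:\|m-\mu(\theta)\|^*_\theta\le r_0/2\}\subset K.\tag{C.2}
$$

Hence $\mathrm{Gap}(\theta)\ge r_0\|w\|_\theta/2$. For $\|v\|_\theta\le r_0$, the gap changes by at most $\frac32r_0\|w\|_\theta\le3\,\mathrm{Gap}(\theta)$. For such $v$, we also have

$$
0\le D(\theta+v)\le D(\theta)+\nabla D(\theta)\cdot v+\tfrac34\|v\|_\theta^2.\tag{C.3}
$$

Choosing $v$ of length $r_0$ in the direction of steepest descent gives $g\le1/r_0$. Substituting this into (C.3) gives the bound on $1+D(\theta+v)$.

**(c)** Monotonicity of $\mu$ gives $(a\theta-\theta')\cdot(\mu(a\theta)-\mu(\theta'))\ge0$ for all $\theta'$. Dividing by $a$ shows that $\theta\cdot\mu(a\theta)\to\max_{m\in K}\theta\cdot m$ as $a\to\infty$. The derivative of $\theta\cdot\mu(a\theta)$ in $a$ is $\|\theta\|_{a\theta}^2\le\nu/a^2$. Integrate from $1$ to $\infty$.

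**(d) and (g)** Apply (c) at $\theta+v$, where $\|v\|_\theta\le r_0$. Together with (a), this gives $(\theta+v)\cdot(m-\mu(\theta))\le\nu+\frac32(\sqrt\nu+1)$. Maximizing over $v$ yields

$$
r_0\|m-\mu(\theta)\|_\theta^*\le C+\theta\cdot(\mu(\theta)-m)\qquad(m\in K).\tag{C.4}
$$

Since $K$ is bounded and contains a ball, (C.4) implies $F(\theta)^{-1}\preceq C'^2(1+|\theta|)^2I$. This is (g).

For (d), let $\|z\|^*_{a'w}=r_0/2$, with the sign of $z$ chosen so that $w\cdot z\ge0$. By (C.2), both $\mu(a'w)$ and $\mu(a'w)+z$ lie in $K$. Both have reward at least $w\cdot\mu(aw)$. Applying (C.4) at $\theta=aw$ to these two points gives $\|z\|^*_{aw}\le C$, which is the upper bound in (d). The lower bound follows from (C.1) and $\|w\|_{aw}\le\sqrt\nu/a$.

**(e)** The identity follows from $\nabla D=\mu-\mu(u)$, and $G(u)\le\nu$ by (c). By convexity,

$$D(\theta)\le\nabla D(\theta)\cdot(\theta-u)\le\sqrt\nu\,\|\nabla D(\theta)\|_\theta^*+G(\theta).$$

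Add one and divide by $1+D$.

**(f)** Suppose $\|\nabla D(\theta)\|_\theta^*<r_0/4$. By (a), $D(\theta+v)>D(\theta)$ whenever $\|v\|_\theta=r_0$. The minimizer $u$ therefore lies within local distance $r_0$ of $\theta$.

Otherwise, by (C.3), a step of length $r_0/4$ decreases $D$ by at least $r_0^2/64$. So any point of $\{D\le R\}$ is joined to $u$ by at most $64R/r_0^2+1$ steps of local length at most $r_0$. Apply (a) to each step. ∎

### C.2 Proof of Lemma B.2

Change coordinates so that $F(\theta)=I$. The feature differences $z_i$, taken before labeling, satisfy $\mathbb Ez_iz_i^\top=2I$ and $\mathbb Ee^{c|z_i|}\le2$. Let $o_i\in\{0,1\}$ be the labels, and put

$$
\hat g=\frac1N\sum_i\big(o_i-\sigma(w'\cdot z_i)\big)z_i,\qquad\hat H=\frac1N\sum_i\sigma'(w'\cdot z_i)z_iz_i^\top .
$$

Choose a constant $B_1$ with $\mathbb E[zz^\top;|z|\le B_1]\succeq\frac32I$. By Hoeffding's inequality, the event

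$$E_1=\Big\{\frac1N\sum_iz_iz_i^\top\mathbf 1\{|z_i|\le B_1\}\succeq I\Big\}$$

has probability at least $1-Ce^{-cN}$. On $E_1$, the loss is $c_1$-strongly convex on the unit ball around $w'$, where $c_1=\sigma'(3B_1)$.

Let $E=E_1\cap\{|\hat g|\le c_1r_0b/4\}$. On $E$, the minimizer exists, is unique, and satisfies $|\hat w-w'|\le|\hat g|/c_1$. Define $\xi=b^{-1}(\hat w-w')\mathbf 1_E$. Bernstein's inequality gives $\mathbb P(|\hat g|\ge t)\le Ce^{-cNt^2}$ for $t\le1$. This proves the first three claims.

Since $|\sigma''(t)|\le|t|$, expanding the first-order condition gives, on $E$,

$$
|\hat Hb\xi-\hat g|\le(s+|b\xi|)\,|b\xi|^2\,\frac1N\sum_i|z_i|^4 .
$$

Let $\xi_0=b^{-1}\hat H^{-1}\hat g\,\mathbf 1_{E_1}$. For each fixed $p$, the $L^p$ norms of $b\xi$ and $\hat g$ are $O(N^{-1/2})$. Hölder's inequality therefore gives

$$
\|\xi-\xi_0\|_{L^2}\le\frac Cb\Big(\frac sN+N^{-3/2}+N^{-1/2}e^{-c/h}\Big)\le Ch(bs+\sqrt h).\tag{C.5}
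$$

Conditionally on the $z_i$, the score $\hat g$ has mean zero and covariance $\hat H/N$. The event $E_1$ depends only on the $z_i$, so

$$\mathbb E\xi_0=0,\qquad\mathbb E\xi_0\xi_0^\top=h\,\mathbb E[\hat H^{-1};E_1].$$

Finally, $|\sigma'(t)-1/4|\le t^2$ implies $\mathbb E\|\hat H-I/2\|\le C(s^2+N^{-1/2})$. Since $\|\hat H^{-1}\|\le1/c_1$ on $E_1$, we get $\mathbb E[\hat H^{-1};E_1]=2I+O(s+\sqrt h)$. With (C.5), this proves the remaining claims. ∎

### C.3 Proof of Lemma B.3

Evaluate all functions and norms at $\zeta_t$, and let $S=\|u\|$. Lemma B.1(b) gives $S\le C\varepsilon M$. Hence

$$h(1+S)\le C\varepsilon,\qquad\|w\|_{\theta_t}\le2S/\lambda\le C\varepsilon.$$

Also $\|\theta_t-\zeta_t\|\le\varepsilon$ and $\sqrt h\le\varepsilon$. The moment statements now follow from Lemmas B.1(a) and B.2.

The increment $v=hu+\xi_t$ has norm at most $r_0$ for small $\varepsilon_0$. Put $l=\nabla D/(1+D)$, so that $\|l\|^*=g$. By (C.3),

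$$
\frac{1+D(\zeta_{t+1})}{1+D}\le1+z,\qquad z=l\cdot v+\frac{\|v\|^2}{1+D}\in(-1,2].
$$

On this interval, $\log(1+z)\le z-z^2/18$. Lemma B.1(a) also gives

$$G(\zeta_{t+1})-G\le-u^\top Fv+CS\|v\|^2.$$

Let $V=\log(1+D)+\kappa G$ with $\kappa\le1$. Using $(a+a')^2\ge a^2/2-a'^2$ twice to bound $z^2$ from below, and then Lemma B.1(e), we obtain

$$
\begin{aligned}
V(\zeta_{t+1})-V\le{}&h\frac{\nu-G}{1+D}-\kappa hS^2+Ch^2S^2(1+S)+(l-\kappa Fu)\cdot\xi_t\\
&-\frac{(l\cdot\xi_t)^2}{72}+\Big(\frac4{1+D}+C\kappa S\Big)\|\xi_t\|^2 .
\end{aligned}\tag{C.6}
$$

Consider any linear form $a$ and any quadratic form $Q$ with $|Q(\xi)|\le k\|\xi\|^2$ and $kh\le c$. By Cauchy–Schwarz and the standard sub-Gaussian and sub-exponential moment bounds,

$$
\log\mathbb E_te^{a\cdot\xi_t+Q(\xi_t)}\le\mathbb E_t[a\cdot\xi_t+Q(\xi_t)]+Ch(\|a\|^*)^2+Ch^2k^2 .
$$

Apply this to $q$ times (C.6), with $q\le1$ and $k=Cq(1+\kappa S)$. Since $\mathbb E_t(l\cdot\xi_t)^2\ge hg^2$ and $\mathbb E_t\|\xi_t\|^2\le Ch$,

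$$
\frac1{qh}\log\frac{\mathbb E_tW(\zeta_{t+1})}W\le\frac{C_1-G}{1+D}-\frac{g^2}{72}-(\kappa-C\varepsilon)S^2+C\kappa S+C\varepsilon+Cq(g^2+\kappa^2S^2).
$$

The constants here do not depend on $q$ or $\kappa$.

Choose $q$ with $Cq\le1/144$, and require $\varepsilon_0\le c\kappa$. Completing the square in $S$ bounds the right side by

$$\frac{C_1-G}{1+D}-\frac{g^2}{144}+C_2\kappa.$$

Lemma B.1(e) gives $\frac{1+G}{2(1+D)}+\frac{g^2}{144}\ge c_2$ for a constant $c_2>0$. With $\kappa=\min\{1,c_2/(2C_2)\}$, the bound becomes

$$
\frac{C_1+1/2-G/2}{1+D}-\frac{c_2}2 .
$$

This is at most $-c_2/4$ unless both $G$ and $D$ are bounded by constants. In that remaining case, both the expression and $W$ are bounded above by constants. The drift inequality follows in either case. ∎
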